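\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PM}{\mathcal{PM}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\len}{length}

\begin{document}

\title[The Prony mapping and hypersurface singularities]{Error sets of the Prony mapping and the codimension of hypersurface singularities}
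\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Singularities, Prony system, log canonical threshold, oscillatory integrals.}

\begin{abstract}
The Prony mapping takes the amplitudes and the nodes of a signal $\sum_{j=1}^{d}a_{j}\delta(x-x_{j})$ in $\RR^{n}$ to its moments of order at most $K$. For bounded nodes and bounded real amplitudes of arbitrary signs we find, for all $n,d,K$, the exponent with which the largest volume of an $\eps$-error set tends to zero.

We then show that the same exponent bounds from below the log canonical threshold of a generic member of a class of hypersurface singularities in $\CC^{n+1}$, in terms of the codimension of the class. It follows that non-rational singularities have codimension exactly $\binom{2n+1}{n+1}$ in the space of germs. For every integer $k\ge n+2$, singularities with threshold at most $(n+1)/k$ have codimension exactly $\binom{n+k}{n+1}$, and only the class of $k$-fold points attains it. For each fixed number $n+1\ge2$ of variables, this gives infinitely many exact values, and the asymptotics, of Arnold's maximal singularity index of generic $l$-parameter families.
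\end{abstract}

\maketitle

\section{Introduction}

Suppose that a signal in $\RR^{n}$, $n\ge1$, consists of $d$ point masses,
\[
F(x)=\sum_{j=1}^{d}a_{j}\delta(x-x_{j}),
\]
with real amplitudes of arbitrary signs, and that its moments are measured up to order $K$. To recover $F$ one has to solve the Prony system
\begin{equation}\label{eq:prony}
\sum_{j=1}^{d}a_{j}x_{j}^{\alpha}=\mu_{\alpha},\qquad|\alpha|\le K.
\end{equation}
The left-hand sides define the \emph{Prony mapping} $\PM(a,x)$. It degenerates when amplitudes vanish and when nodes collide. For $n=1$, Batenkov and Yomdin \cite{BY} described its global geometry and resolved the linear part of the collisions by finite differences. They singled out the behavior near the strata of lower rank as a subject for further study, and advocated the use of Singularity Theory.

When the measurements are noisy, all that is known about the signal is that it belongs to the \emph{error set}
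\[
\EE_{\eps}(\mu)=\left\{ (a,x)\in[-1,1]^{d}\times[-1,1]^{nd}:\ \|\PM(a,x)-\mu\|_{\infty}\le\eps\right\} .
\]

\begin{problem}[Size of the error sets]\label{prob:volume}
How fast does $\max_{\mu}\vol\EE_{\eps}(\mu)$ tend to zero with $\eps$, and which degenerations are responsible for this rate?
\end{problem}

For a prescribed cluster of nodes, error sets and reconstruction errors are studied in \cite{AGY,DB}. Problem \ref{prob:volume} requires a comparison of all collisions, and in several variables the nodes may gather along arbitrary subvarieties, on many scales at once. The rate is a real log canonical threshold of the kind that statisticians associate with Vandermonde matrix-type singularities. Aoyagi computed such thresholds for $n=1$ and for small numbers of nodes, and bounded them from above in general; see \cite{Ao} and the references there.

Problem \ref{prob:volume} turns out to control a classical question, in which no signals appear.

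\begin{problem}[Singularities of generic families]\label{prob:generic}
How small can the log canonical threshold of a hypersurface singularity of a given codimension be? How slowly can an oscillatory integral decay, if its phase belongs to a generic family with $l$ parameters?
\end{problem}

The second question is due to Arnold \cite{Ar}, who answered it for small $l$ by classifying the critical points. In two variables the exponents can be read from Newton polygons \cite{V1,AGV}. In any dimension, Varchenko \cite{V2} bounded the codimension of a stratum with constant Milnor number in terms of its spectrum. De Fernex, Ein and Musta\c{t}\u{a} \cite{dFEM} bounded the codimension of an \emph{ideal} in terms of its threshold. A class of singularities is in general not an ideal, because the divisor that computes the threshold moves with the germ. We know of no earlier sharp answer in three or more variables beyond the range of the classification.

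In Section \ref{sec:error} we state the answer to Problem \ref{prob:volume} (Theorem \ref{thm:volume}). The largest volume is $\eps^{\lambda+o(1)}$, where $\lambda=\lambda_{n,K}(d)$ is an explicit piecewise linear function of $d$. For $K\ge n+1$, the rate $\lambda=d$ produced by small amplitudes is correct exactly when $d\le\binom{2n+1}{n+1}-n$.

In Section \ref{sec:zeros} we pass from degenerating signals to polynomials that almost vanish at their nodes. This reduces the problem to one inequality for families of approximate zeros (Theorem \ref{thm:basic}).

In Section \ref{sec:generic} we apply that inequality to Problem \ref{prob:generic} and obtain our main result, Theorem \ref{thm:codim}. A generic member $f$ of a class of codimension $d+n$ in the space of germs on $\CC^{n+1}$ satisfies
\[
\lct(f)\ge\lambda_{n}(d)/d,
\]
where $\lambda_{n}(d)$ is the value of $\lambda_{n,K}(d)$ for large $K$. Equality holds for $k$-fold points, for every $k\ge n+1$. We also find the exact codimension of non-rational singularities. Thus the first such singularities appear in generic families of curves, surfaces, threefolds and fourfolds (as hypersurfaces) with $1$, $7$, $31$ and $121$ parameters. Corollary \ref{cor:arnold} answers Arnold's question in $n+1$ variables exactly for $l=\binom{n+k}{n+1}-n-2$, $k\ge n+1$, and asymptotically as $l\to\infty$.

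In Section \ref{sec:proof} we prove Theorem \ref{thm:basic} by rescaling a family of zeros to its affine hull. The estimate which shows that curved collisions do no better than flat ones is proved in Appendix \ref{app:proof}.

\section{The Prony mapping and its error sets}\label{sec:error}

Put
\[
N_{k}=\binom{n+k}{n},\qquad D_{k}=\binom{n+k}{n+1},\qquad d_{*}=D_{n+1}-n.
\]
The set $\Delta_{k}=\{\alpha\in\mathbb{Z}_{\ge0}^{n}:|\alpha|\le k\}$ has $N_{k}$ elements, and
\[
\sum_{\alpha\in\Delta_{k}}\alpha_{i}=D_{k}=\frac{kN_{k}}{n+1},\qquad D_{k+1}-D_{k}=N_{k}.
\]
Let $L_{K}$ be the piecewise linear function through the points $(D_{k},N_{k})$, $0\le k\le K$, continued by the constant $N_{K}$. On $[D_{k-1},D_{k}]$ it equals $(ny+D_{k})/k$.

\begin{defn}
For $n,K\ge1$ and real $d\ge1$, the \emph{Prony exponent} is
\[
\lambda_{n,K}(d)=\begin{cases}
\min(d,N_{K}), & K\le n,\\
d, & K\ge n+1,\ d\le d_{*},\\
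\dfrac{1}{n}\displaystyle\sum_{i=1}^{n}L_{K}(d-n-2+2i), & K\ge n+1,\ d\ge d_{*}.
\end{cases}
\]
For fixed $d$ and large $K$ it does not depend on $K$, and is denoted by $\lambda_{n}(d)$.
\end{defn}

Since $N_{n}\ge2n$ and $N_{n+1}\ge2n+1$, we have, for $k\le K$,
\begin{align}
\lambda_{n,K}(d) & =\frac{(n+1)d}{k} &  & \text{if }d=D_{k}-n,\ k\ge n+1,\label{eq:value1}\\
\lambda_{n,K}(d) & =\frac{(n+1)d+1}{k} &  & \text{if }d=D_{k}-n-1,\ k\ge n+2.\label{eq:value2}
\end{align}
In particular the two formulas agree at $d_{*}$. Beyond $d_{*}$ the slope is at most $n/(n+1)$, so $\lambda_{n,K}(d)\le d$ in all cases.

\begin{thm}\label{thm:volume}
Let $n,d,K$ be positive integers and $\lambda=\lambda_{n,K}(d)$. For each $\lambda'<\lambda$ there are $C_{1},C_{2}>0$ such that
\[
C_{1}\eps^{\lambda}\le\max_{\mu}\vol\EE_{\eps}(\mu)=\vol\EE_{\eps}(0)\le C_{2}\eps^{\lambda'},\qquad0<\eps<1.
\]
\end{thm}

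\begin{example}
In the plane, $\lambda_{2}(d)=d$ for $d\le8$, and the next three values are $26/3$, $28/3$ and $119/12$. The last one comes from clusters of size $\eps^{1/3}\times\eps^{1/4}$. A transition between $8$ and $9$ points also appears in Scala's work on the isospectral Hilbert scheme \cite{Sc}.
\end{example}

\begin{proof}[Proof of the equality and of the lower bound]
Fix the nodes. If $S$ is the slice of $\EE_{\eps}(\mu)$, then $(S-S)/2$ lies in the slice of $\EE_{\eps}(0)$. By the Brunn--Minkowski inequality, the maximum is attained at $\mu=0$.

Let $b\in\RR_{\ge0}^{n}$. Suppose that in some orthonormal affine coordinates $y$ all the nodes satisfy $y_{i}=O(\eps^{b_{i}})$. As $a$ runs over $[0,1]^{d}$, the moments in these coordinates lie in a box with sides $O(\eps^{\alpha\cdot b})$. Cover the box by cubes whose side is a small multiple of $\eps$, take the cube with the largest preimage, and subtract a point of this preimage. We see that the slice of $\EE_{\eps}(0)$ has volume at least
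\begin{equation}\label{eq:slice}
C\eps^{h},\qquad h=\sum_{\alpha\in\Delta_{K}}(1-\alpha\cdot b)_{+}.
\end{equation}
The choice $b=0$ gives the exponent $N_{K}$, and amplitudes of size $O(\eps)$ give the exponent $d$.

It remains to treat $K\ge n+1$, $d\ge d_{*}$. Put $d_{i}=d-n-2+2i$. There are $k\in[n+1,K]$ and $j\in[0,n]$ such that $d_{i}\in[D_{k-1},D_{k}]$ for $i\le j$ and $d_{i}\in[D_{k},D_{k+1}]$ for $i>j$; here $D_{K+1}$ is to be read as $\infty$. Put $b_{i}=1/k$ for $i\le j$. For $i>j$ put $b_{i}=1/(k+1)$ if $k<K$, and $b_{i}=0$ if $k=K$. Then $h=N_{k}-D_{k}|b|$, where $|b|=\sum b_{i}$.

Choose $x_{1}$ freely in $[-\frac12,\frac12]^{n}$. Choose the next $n-j$ nodes at distance of order $\eps^{b_{n}}$ from it, in uniformly independent directions. Together they span an $(n-j)$-plane. Place every other node within $O(\eps^{b_{n}})$ of $x_{1}$ and within $O(\eps^{b_{1}})$ of this plane. The volume of these configurations has the exponent
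\[
(d-1)|b|-j(n-j)(b_{1}-b_{n})=\sum_{i}d_{i}b_{i}.
\]
Adding $h$ we get $N_{k}+\sum_{i}(d_{i}-D_{k})b_{i}=\frac{1}{n}\sum_{i}L_{K}(d_{i})=\lambda$.
\end{proof}

The gain from rotating a flat box is the one that Basu, Guo, Zhang and Zorin-Kranich found in the two-dimensional Tarry problem \cite{BGZZ}.

\section{Collision singularities and families of zeros}\label{sec:zeros}

\subsection{Families}

We use an infinitesimal form of the description of thresholds by codimensions in arc spaces \cite{Mu}. Consider a polydisc with coordinates $(t,\theta)$, centered on $\{t=0\}$. The components of $\theta$ are called \emph{parameters}. Let $R$ be the ring of meromorphic functions with no pole along $\{t=0\}$. It is a discrete valuation ring with uniformizer $t$ and valuation $\ord$.

We freely add parameters, make changes of coordinates that preserve $t$, and shrink the polydisc around a general point of $\{t=0\}$. These operations replace $R$ by a flat extension with the same uniformizer. So they preserve orders and lengths, and commute with sums and intersections of submodules. We keep the letter $R$. After shrinking, any finitely many elements of $R$ are holomorphic.

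A \emph{vector field} is an $R$-linear combination of the $\partial/\partial\theta_{i}$. It annihilates $t$, and hence does not lower $\ord$. For $y\in R^{N}$ put
\[
T(y)=\{\xi y:\ \xi\text{ a vector field}\},\qquad\kappa(y)=\len\bigl(R^{N}/T(y)\bigr)\le\infty.
\]
Projecting to the first group of coordinates gives the chain rule
\begin{equation}\label{eq:chain}
\kappa(y,y')=\kappa(y)+\operatorname{colength}\{\xi y':\ \xi y=0\}.
\end{equation}
Let $\Pi_{k}$ be the module of polynomials in $n$ variables of degree at most $k$ over $R$. Vector fields act on their coefficients. Thus $\xi(P(x))=(\xi P)(x)+\nabla P(x)\cdot\xi x$.

\begin{defn}
A \emph{family of zeros of order $m$} is a pair $P\in\Pi_{K}$, $x\in R^{n}$, together with a splitting $\theta=(p,u)$, $u\in\CC^{n}$, such that $P$ does not depend on $u$, and
\[
\ord P(x)\ge m,\qquad c(x):=\ord\det(\partial x/\partial u)<\infty.
\]
\end{defn}

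Informally, the polynomials fill a set of volume $|t|^{\kappa(P)}$, and each of them is $O(|t|^{m})$ on a set of volume $|t|^{c(x)}$.

\begin{thm}\label{thm:basic}
Every family of zeros of order $m$ satisfies
\begin{equation}\label{eq:basic}
\kappa(P)+d\,c(x)\ge\lambda_{n,K}(d)\,m\qquad\text{for all real }d\ge1.
\end{equation}
\end{thm}

The proof is given in Section \ref{sec:proof}. We first derive the consequences.

\subsection{From signals to polynomials}

For a divisor $E$ of a resolution, let $A=A(E)$ denote one plus the order of the Jacobian along $E$. The next argument exchanges a matrix with its transpose; compare the relation between determinantal and incidence varieties in \cite{BM}.

\begin{prop}\label{prop:dual}
Let $E$ be a divisor of a log resolution of the ideal generated by the components of $\PM$, and let $m$ be the order of this ideal along $E$. Then there is a family of zeros $(P,x')$ of order $m$ with $\kappa(P)+d\,c(x')\le A$.
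\end{prop}

\begin{proof}
At a general complex point of $E$ write the resolution as $\phi(t,\theta')$, with $E=\{t=0\}$. Put $(a,x)=\phi(\theta_{0}t,\theta')$, where $\theta_{0}$ is a new parameter near $1$. Then $\kappa(a,x)=A$.

Let $V:\Pi_{K}\to R^{d}$ be evaluation at the nodes, so that $V^{T}a\equiv0\bmod t^{m}$. By the Smith normal form, the images of $V$ and $V^{T}$ modulo $t^{m}$ have the same length $\rho$. If $\xi x=0$, then $V^{T}\xi a\equiv0\bmod t^{m}$. So \eqref{eq:chain} gives $A\ge\kappa(x)+\rho$.

Choose a basis $F_{i}$ of the module $\{F:VF\equiv0\bmod t^{m}\}$, which has colength $\rho$ in $\Pi_{K}$. Put $P=\sum s_{i}F_{i}$, with new parameters $s_{i}$. Then $\ord P(x_{j})\ge m$ for all $j$, and by \eqref{eq:chain}
\[
\kappa(P,x)\le\kappa(x)+\rho\le A.
\]

The vector fields with $\xi P=0$ form a saturated submodule, closed under brackets. By the Frobenius theorem, near a general point there are coordinates $(t,p,u')$ in which it is spanned by the $\partial/\partial u'_{i}$. Let $c_{j}$ be the colength in $R^{n}$ of the span of the $\partial x_{j}/\partial u'_{i}$. By \eqref{eq:chain} again, $\kappa(P,x)\ge\kappa(P)+\sum_{j}c_{j}$. Take for $x'$ the node with the least $c_{j}$, and for $u$ those $n$ of the variables $u'$ that give a minor of order $c_{j}$. The other variables are added to $p$.
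\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:volume}]
Take a log resolution defined over $\RR$. By Proposition \ref{prop:dual} and Theorem \ref{thm:basic}, all its divisors satisfy $A\ge\lambda m$. Changing variables to the resolution shows that $\|\PM\|^{-\lambda'}$ is locally integrable for $0<\lambda'<\lambda$. Chebyshev's inequality gives the upper bound.
\end{proof}

\section{Singularities of generic families}\label{sec:generic}

\subsection{Thresholds and codimension}

Let $\OO$ be the ring of holomorphic germs at $0\in\CC^{n+1}$, and $\mm$ its maximal ideal. The \emph{log canonical threshold} $\lct(f)$ of $f\in\mm$ is the supremum of $\gamma$ for which $|f|^{-2\gamma}$ is integrable near $0$.

\begin{defn}
A \emph{class of codimension $r$} is a set $\BB\subset\mm^{2}$ which is the preimage of an irreducible closed algebraic subset of codimension $r$ in some jet space $\OO/\mm^{q+1}$. A property holds \emph{generically} in $\BB$ if, for all large $K$, it holds on a nonempty Zariski open set of the polynomials of degree at most $K$ in $\BB$.
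\end{defn}

Such a class is met in generic families of hypersurfaces with $r-n-1$ parameters. The class $\mm^{k}$ of $k$-fold points has codimension $D_{k}$. For $k\ge n+1$ its generic member is not a rational singularity, and has threshold $(n+1)/k$.

\begin{thm}\label{thm:codim}
Let $n\ge1$, and let $\BB$ be a class of codimension $r$.
\begin{enumerate}
\item For each integer $d\ge r-n$, generically in $\BB$ we have $\lct(f)\ge\lambda_{n}(d)/d$.
\item If generically in $\BB$ the singularity $\{f=0\}$ is not rational, then $r\ge\binom{2n+1}{n+1}$. The class $\mm^{n+1}$ attains this bound.
\item Let $k\ge n+2$ be an integer. If generically in $\BB$ we have $\lct(f)\le(n+1)/k$, then $r\ge\binom{n+k}{n+1}$, with equality if and only if $\BB=\mm^{k}$.
\end{enumerate}
\end{thm}

\begin{proof}
The idea is to let one of the $n+1$ coordinates play the part of the small parameter $t$.

Take $K>q$ so large that $\lambda_{n,K}(d)=\lambda_{n}(d)$ for the values of $d$ used below. Let $B$ be the smooth part of the variety of polynomials of degree at most $K$ in $\BB$. By Bertini's theorem, its general member $f$ has an isolated singularity at $0$. In $B\times\CC^{n+1}$ take a common log resolution of the universal hypersurface and of $B\times\{0\}$, with smooth strict transform. By generic smoothness it restricts to a log resolution for general $f$.

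Consider its divisors $E$ that map onto $B\times\{0\}$, and let $m$ be the order of $f$ along $E$. We use two standard facts about an isolated hypersurface singularity \cite{Ko}. The threshold is the minimum of $1$ and the ratios $A/m$. The singularity is rational if and only if all these ratios exceed $1$.

Fix $E$, and let $e\ge1$ be the least order of a coordinate function along it. We claim that
\begin{equation}\label{eq:bridge}
e(r-n)+d(A-e)\ge\lambda_{n}(d)\,m.
\end{equation}
We may assume that $x_{n+1}$ has order $e$. At a general point of $E$ choose coordinates $(t,p,u)$ such that $p$ are coordinates on $B$ and $x_{n+1}=t^{e}$. Put $x=(x_{1},\dots,x_{n})$. The Jacobian of the resolution is $\pm et^{e-1}\det(\partial x/\partial u)$, so $c(x)=A-e$. With new parameters $a\in\CC^{n}$, put
\[
P(X)=f_{p}(X-a,t^{e}).
\]
Then $(P,x+a)$ is a family of zeros of order $m$.

Because the singularity is isolated, the map $(f,a)\mapsto f(X-a,X_{n+1})$ is generically finite. Hence, over the field of meromorphic functions of $(p,a)$, its partial derivatives span a subspace of codimension $r-n$ in the polynomials of degree at most $K$. This subspace contains all monomials in $X-a,X_{n+1}$ of degrees $q+1,\dots,K$. Multiplying by powers of $X_{n+1}$, we obtain all monomials of total degree greater than $q$ whose degree in $X-a$ is at most $K$. So the module which the subspace generates over the polynomials in $X_{n+1}$ has colength at most $r-n$ among the polynomials of degree at most $K$ in $X$. The substitution $X_{n+1}=t^{e}$ multiplies this length by $e$. Thus $\kappa(P)\le e(r-n)$, and \eqref{eq:bridge} follows from Theorem \ref{thm:basic}.

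If $d\ge r-n$, then \eqref{eq:bridge} gives $A/m\ge\lambda_{n}(d)/d$. Since $\lambda_{n}(d)\le d$, this proves (1).

In case (2) put $k=n+1$. In both cases (2) and (3) some $E$ satisfies $A\le(n+1)m/k$. Take $d=D_{k}-n$. By \eqref{eq:value1} the right-hand side of \eqref{eq:bridge} is at least $dA$. Hence $r-n\ge d$, that is, $r\ge D_{k}$.

Finally let $k\ge n+2$ and $r=D_{k}$. Take $d=D_{k}-n-1$. By \eqref{eq:bridge} and \eqref{eq:value2} we have $e+dA\ge dA+m/k$. So
\[
A\le(n+1)m/k\le(n+1)e.
\]
On the other hand $t^{e}$ divides $x$, so $A-e=c(x)\ge ne$. Therefore $m=ke$ and $c(x)=ne$. The latter means that $u\mapsto x/t^{e}$ is generically a local isomorphism at $t=0$. Thus the lowest homogeneous part of $f$ does not vanish identically at $(x/t^{e},1)$ for $t=0$, and $m$ is $e$ times the multiplicity of $f$. It follows that $\BB\subset\mm^{k}$. The two classes have the same codimension, so they coincide.
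\end{proof}

\begin{example}
For plane curves and $d=2,3,4,5,9$, the bound $\lambda_{1}(d)/d$ equals $1$, $5/6$, $3/4$, $2/3$, $1/2$. These are the thresholds of the node, the cusp, the tacnode, the triple point and the quadruple point, whose classes have codimension $d+1$. The bound is not attained for every $d$: for $d=6$ it is $11/18$, while the least threshold in codimension $7$ is $5/8$.
\end{example}

\subsection{Oscillatory integrals}

Let $\gamma_{n}(l)$ be the supremum of the numbers $\gamma$ with the following property. For a generic smooth family $f_{p}$, $p\in\RR^{l}$, of real functions on $\RR^{n+1}$,
\[
\int e^{i\tau f_{p}(x)}\varphi(x)\,dx=O(\tau^{-\gamma}),\qquad\tau\to+\infty,
\]
for each $p$ and each $\varphi\in C_{0}^{\infty}$. Arnold's maximal singularity index in $n+1$ variables is $\beta_{l}=(n+1)/2-\gamma_{n}(l)$.

\begin{cor}\label{cor:arnold}
Let $n\ge1$. Then $\gamma_{n}(l)\ge\lambda_{n}(d)/d$ for all integers $d\ge l+2$, and
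\[
\gamma_{n}(l)=\frac{n+1}{k}\qquad\text{for }\ l=\binom{n+k}{n+1}-n-2,\quad k\ge n+1.
\]
For fixed $n$ and $l\to\infty$ we have $\gamma_{n}(l)\sim(n+1)\bigl((n+1)!\,l\bigr)^{-1/(n+1)}$.
\end{cor}

\begin{proof}
We use the following facts from \cite{AGV}. A germ with Milnor number less than $q$ is determined by its $q$-jet up to a change of variables. The remaining $q$-jets form an algebraic set whose codimension tends to infinity with $q$. A real analytic critical point $f$ with $f(0)=0$ contributes $O(\tau^{-\gamma})$ for every $\gamma<\lct(f)$.

Take $q$ large. On the jets with Milnor number less than $q$ the threshold is a constructible function. By Theorem \ref{thm:codim}(1), those with threshold below $\lambda_{n}(d)/d$ have codimension greater than $d+n\ge l+n+2$. The jet of $f_{p}-y$ at $x$ depends on $l+n+2$ variables $(p,x,y)$. By Thom's transversality theorem, a generic family avoids both exceptional sets. This proves the lower bound.

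Now let $l\ge D_{k}-n-2$. There is a family through $\sum x_{i}^{k}$ for which this jet map is transversal to $\mm^{k}$. Every nearby family contains, up to a constant, a germ whose lowest term is a form $F$ close to $\sum x_{i}^{k}$. Rescaling and integrating by parts shows that its contribution, multiplied by $\tau^{(n+1)/k}$, tends to $\varphi(0)\int e^{iF}$. The last oscillatory integral is continuous in $F$, and is nonzero for $\sum x_{i}^{k}$. So $\gamma_{n}(l)\le(n+1)/k$.

With \eqref{eq:value1} this gives the exact values. It also gives $(n+1)/(k+1)\le\gamma_{n}(l)\le(n+1)/k$ for $D_{k}\le l+n+2\le D_{k+1}$, $k\ge n+1$, and the asymptotics follow.
\end{proof}

\begin{rem}
Our method does not cover $k\le n$, where the oscillation exponent exceeds $1$ and is not measured by the threshold. In particular we do not prove Arnold's conjecture \cite{Ar} that a nondegenerate cubic form in four or more variables has the largest index for its codimension.
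\end{rem}

\section{Proof of Theorem \ref{thm:basic}}\label{sec:proof}

\subsection{Minimal and spanning families}

Let $R_{0}\subset R$ consist of the functions that do not depend on $u$.

\begin{defn}
A family of zeros $(P,x)$ of order $m\ge1$ is \emph{minimal} if there is no family $(P,\tilde{x})$ of order $m-1$ with $c(\tilde{x})<c(x)$. Here $\tilde{x}$ may depend on additional parameters. The family is \emph{spanning} if $\ord\ell(x)=0$ for every affine function $\ell$ with coefficients in $R_{0}$ that are not all divisible by $t$.
\end{defn}

Inequality \eqref{eq:basic} is trivial for $m=0$. Passing from $x$ to $\tilde{x}$ lowers its left-hand side by at least $d$, and its right-hand side by $\lambda_{n,K}(d)\le d$. By induction on $m$ we may assume that $(P,x)$ is minimal.

Consider the affine functions $\ell$ over the fraction field of $R_{0}$ with $\ord\ell(x)\ge0$. Differentiating in $u$ shows that their linear coefficients have order at least $-c(x)$, and then so do their constant terms. Hence they form a finitely generated $R_{0}$-module, which contains all affine functions over $R_{0}$. Apply the theorem on elementary divisors modulo constants. We get a basis $1,y_{1},\dots,y_{n}$ of the affine functions over $R_{0}$, and integers $b_{1}\ge\dots\ge b_{n}\ge0$, such that $1$ and $Z_{i}=t^{-b_{i}}y_{i}$ form a basis of the larger module.

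Write $P=Q\circ Z$ and $z=Z(x)$. By construction, $(Q,z)$ is a spanning family of zeros of order $m$, and
\[
c(x)=|b|+c(z).
\]
It is minimal, because a competitor $\tilde{z}$ for it would give the competitor $Z^{-1}(\tilde{z})$ for $(P,x)$.

\begin{prop}\label{prop:key}
Let $(Q,z)$ be a minimal spanning family of zeros of order $m$. Let $w_{1}\le\dots\le w_{n}=\omega$ be the orders of the elementary divisors of $\partial z/\partial u$, and put
\[
\Lambda=T(Q)+\sum_{i=1}^{n}\Pi_{1}\,\partial_{i}Q+t^{m}\Pi_{K}.
\]
Then $w_{1}=0$, so that $\omega\le c(z)\le(n-1)\omega$. For $1\le k\le K$:
\begin{enumerate}
\item $\Lambda\cap\Pi_{k}\subset t^{m-(k+1)\omega}\Pi_{k}$;
\item $\len\bigl((\Lambda\cap\Pi_{k})/t^{m}\Pi_{k}\bigr)\le D_{k}c(z)$;
\item if $k\ge n+1$, this length is at most $D_{k}c(z)-n(n-1)\omega$.
\end{enumerate}
\end{prop}

This is proved in Appendix \ref{app:proof}. In the rest of this section $\Pi_{k}$ refers to the variables $Z$.

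\subsection{Counting monomials}

For a vector field $\xi$ write $\xi y_{i}=g_{i0}+\sum_{j}g_{ij}y_{j}$, with $g_{ij}\in R$ depending linearly on $\xi$. Then
\[
\xi Z_{i}=t^{-b_{i}}g_{i0}+\sum_{j}t^{b_{j}-b_{i}}g_{ij}Z_{j}.
\]
So the fields with all $\xi Z_{i}\in\Pi_{1}$ form a submodule of colength at most
\[
H(b)=|b|+\sum_{i<j}(b_{i}-b_{j})=\sum_{i}(n+2-2i)b_{i}.
\]
For these fields $\xi P=\xi Q+\sum(\xi Z_{i})\partial_{i}Q$ belongs to $\Lambda$. The polynomials over $R$ in the original variables, of degree at most $K$, form the module $Y$ with basis $t^{\alpha\cdot b}Z^{\alpha}$. We conclude that $\Lambda\cap Y$ has colength at most $\kappa(P)+H(b)$ in $Y$.

For $\Gamma\subset\Delta_{K}$ let $\Pi_{\Gamma}$ be the span of the $Z^{\alpha}$, $\alpha\in\Gamma$, and let $\nu(\Gamma)$ be the length of $(\Lambda\cap\Pi_{\Gamma})/t^{m}\Pi_{\Gamma}$. The colength of $\Lambda\cap\Pi_{\Gamma}$ in $\Pi_{\Gamma}$ is $m\#\Gamma-\nu(\Gamma)$, and that of $Y\cap\Pi_{\Gamma}$ is $\sum_{\Gamma}\alpha\cdot b$. Therefore
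\begin{equation}\label{eq:gamma}
\kappa(P)+H(b)\ge\sum_{\alpha\in\Gamma}(m-\alpha\cdot b)-\nu(\Gamma).
\end{equation}

\emph{The case $K\le n$.} Take $\Gamma=\Delta_{K}$. Since $H(b)\le n|b|$, Proposition \ref{prop:key}(2) gives $\kappa(P)+(D_{K}+n)c(x)\ge N_{K}m$. The difference $N_{K}-D_{K}$ equals $n$ for $K=1$, and its increments $N_{K-1}(n/K-1)$ are nonnegative for $K\le n$. So $\kappa(P)+N_{K}c(x)\ge N_{K}m$. As $\kappa(P)$ and $c(x)$ are nonnegative, \eqref{eq:basic} follows for all $d$.

\emph{The case $K\ge n+1$.} It suffices to treat
\[
d=D_{k}+\sigma,\qquad n+1\le k\le K,\quad|\sigma|\le n.
\]
Indeed, between two consecutive intervals of this form both sides of \eqref{eq:basic} are affine in $d$. After the last one the right-hand side is constant. For $d<d_{*}$ we multiply the inequality for $d_{*}$ by $d/d_{*}$.

Put $\sigma_{i}=\sigma-n-2+2i$ for $1\le i\le n$. Let $\sigma_{i}^{\pm}\ge0$ be the positive and negative parts of $\sigma_i$, and put $\sigma_{n+1}^{-}=0$. If $k=K$, replace all $\sigma_{i}^{+}$ by $0$. Note that $\sigma_{1}^{+}=0$, and that consecutive terms of each sequence differ by at most $2$.

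The exponents of degree $k$ with support exactly $I$ add up to $\binom{k}{\#I}$ times the indicator vector of $I$. This binomial coefficient is at least $2$, because $1\le\#I\le n<k$. Define weights $\pi_{\alpha}\in[0,1]$ by
\begin{align*}
\pi_{\alpha} & =1-(\sigma_{j}^{-}-\sigma_{j+1}^{-})\Big/\binom{k}{j} &  & \text{if }|\alpha|=k,\ \operatorname{supp}\alpha=\{1,\dots,j\},\\
\pi_{\alpha} & =(\sigma_{j}^{+}-\sigma_{j-1}^{+})\Big/\binom{k+1}{n-j+1} &  & \text{if }|\alpha|=k+1,\ \operatorname{supp}\alpha=\{j,\dots,n\},\ j\ge2.
\end{align*}
All other weights are $1$ on $\Delta_{k}$ and $0$ outside it. Then
\begin{gather}
\sum_{\alpha}\pi_{\alpha}\alpha_{i}=D_{k}-\sigma_{i}^{-}+\sigma_{i}^{+}\le d-(n+2-2i),\label{eq:moments}\\
\sum_{\alpha}\pi_{\alpha}=N_{k}-\frac{1}{k}\sum_{i}\sigma_{i}^{-}+\frac{1}{k+1}\sum_{i}\sigma_{i}^{+}=\lambda_{n,K}(d).\label{eq:mass}
\end{gather}
The last equality uses $|\sigma_{i}|\le2n\le N_{k-1}$.

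Choose $\Gamma$ at random, including $\alpha$ with probability $\pi_{\alpha}$. We have $\nu(\Gamma)\le\nu(\Gamma\cup\Delta_{k})$. Project to the coefficients of degree $k+1$, and use parts (1) and (3) of Proposition \ref{prop:key}. This gives
\[
\nu(\Gamma)\le D_{k}c(z)-n(n-1)\omega+(k+2)\,\omega\,\#(\Gamma\setminus\Delta_{k}).
\]
Now average \eqref{eq:gamma} and add $d\,c(x)=d|b|+d\,c(z)$. By \eqref{eq:moments}, $d|b|-H(b)-\sum\pi_{\alpha}\,\alpha\cdot b\ge0$. With \eqref{eq:mass} we obtain
\[
\kappa(P)+d\,c(x)-\lambda_{n,K}(d)\,m\ge\sigma c(z)+n(n-1)\omega-\frac{k+2}{k+1}\,\omega\sum_{i}\sigma_{i}^{+}.
\]
The right-hand side is concave in $\sigma$. At $\sigma=-n$ all the $\sigma_{i}^{+}$ vanish, and it equals $n((n-1)\omega-c(z))\ge0$. At $\sigma=n$ we have $\sum\sigma_{i}^{+}\le n(n-1)$, and it is at least $n\omega-n(n-1)\omega/(k+1)\ge0$. So it is nonnegative for $|\sigma|\le n$, and Theorem \ref{thm:basic} is proved.\qed

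\appendix

\section{Proof of Proposition \ref{prop:key}}\label{app:proof}

A polynomial in $T(Q)$ is small on the zeros $z$, but differentiation along the family loses a factor $t^{\omega}$; this kind of argument is familiar from \cite{EKL}. To make up for the loss we expand the polynomial at $n+1$ independent zeros in turn, much as in Newton's interpolation formula. Minimality reduces the loss at each successive point.

\subsection{Preparations}

Add as parameters an affine transformation $g$ near the identity and the coefficients of a polynomial $S$ of degree at most $K$. Replace $(Q,z)$ by $(Q\circ g^{-1}+t^{m}S,\,gz)$. The new family is minimal and has the same $w_{i}$, and its module $T$ is $\Lambda\circ g^{-1}$. So we may assume that $\Lambda=T(Q)$.

The spanning property persists here, and whenever the coefficients of $\ell$ are allowed to depend on further parameters other than $u$. Indeed, a relation modulo $t$ could be specialized at general values of these parameters.

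Next we change the variables $u$ so that
\begin{equation}\label{eq:triangular}
z_{i}=\psi_{i}(t,p,u_{1},\dots,u_{i-1})+t^{w'_{i}}u_{i},\qquad i=1,\dots,n.
\end{equation}
Suppose this is done for the indices less than $i$. Let $\psi_{i}$ be obtained from $z_{i}$ by freezing $u_{i},\dots,u_{n}$. Since $c(z)<\infty$, we have $z_{i}-\psi_{i}=t^{w'_{i}}\chi$ with $\ord\chi=0$. At $t=0$ the function $\chi$ vanishes at the frozen values, but not identically. So near a general point it can replace one of $u_{i},\dots,u_{n}$, which we rename $u_{i}$.

The spanning property gives $w'_{1}=0$, and hence $w_{1}=0$. The matrix $t^{\omega}(\partial z/\partial u)^{-1}$ has entries in $R$, so $w'_{i}\le\omega$.

For the same reason, $\ord\partial_{i}f(z)\ge\ord f(z)-\omega$ for any polynomial $f$ over $R_{0}$. In particular $\ord\nabla Q(z)\ge m-\omega$. If $f=\xi Q$, then $f(z)=\xi(Q(z))-\nabla Q(z)\cdot\xi z$ has order at least $m-\omega$. So if $f\in\Lambda\cap\Pi_{k}$ has coefficients in $R_{0}$, all its Taylor coefficients at $z$ have order at least $m-(k+1)\omega$. Such $f$ generate $\Lambda\cap\Pi_{k}$, and part (1) follows.

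\subsection{A frame of zeros}

Take independent copies $u^{0},\dots,u^{n}$ of $u$ and put $z^{i}=z(t,p,u^{i})$. Let $W_{i}\subset R^{n}$ be the image of $\partial z^{i}/\partial u^{i}$, and let $U_{r}$ be the span of the differences of $z^{0},\dots,z^{r}$. Put $w_{0}=0$.

\begin{lem}\label{lem:frame}
The vectors $z^{1}-z^{0},\dots,z^{n}-z^{0}$ form a basis of $R^{n}$. For $0\le i\le r\le n$,
\[
R^{n}/(W_{i}+U_{r})\cong\bigoplus_{j=1}^{n-r}R/t^{w_{j}}R.
\]
\end{lem}

\begin{proof}
Choose a basis $e_{j}$ of $R^{n}$, depending only on $(t,p,u^{i})$, such that the $t^{w_{j}}e_{j}$ span $W_{i}$. Append to $e_{1},\dots,e_{n-r}$ the vectors $z^{j}-z^{i}$ with $j\le r$, $j\ne i$, one at a time. At each step the earlier vectors are annihilated by a linear form which is not divisible by $t$ and does not depend on $u^{j}$. By the spanning property, its value on $z^{j}-z^{i}$ is a unit. So the $n$ vectors form a basis. For $r=n$ this is the first assertion.

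In general $e_{1},\dots,e_{n-r}$ is a basis modulo $U_{r}$. Since the $w_{j}$ increase, the image of $W_{i}$ is already spanned by the $t^{w_{j}}e_{j}$ with $j\le n-r$.
\end{proof}

Let $\ell_{0},\dots,\ell_{n}\in\Pi_{1}$ be the barycentric coordinates with respect to $z^{0},\dots,z^{n}$. Let $V_{r}$ be the span of the monomials of degree $k$ in $\ell_{r},\dots,\ell_{n}$. Then
\[
\Pi_{k}=V_{0}\supset V_{1}\supset\dots\supset V_{n}\supset V_{n+1}=0,
\]
and $V_{r}$ consists of the polynomials that vanish to order $k$ at $z^{0},\dots,z^{r-1}$.

\begin{lem}\label{lem:flow}
If $f\in\Lambda\cap V_{r}$, $0\le r\le n$, then $\ord f(z^{r})\ge m-w_{n-r}$.
\end{lem}

\begin{proof}
Write $f=\xi_{0}Q$. By Lemma \ref{lem:frame}, $t^{w_{n-r}}\xi_{0}z^{i}\in W_{i}+U_{r}$ for $i\le r$. Adding suitable fields in the variables $u^{i}$ to $t^{w_{n-r}}\xi_{0}$, we obtain a field $\xi$ with
\[
\xi Q=t^{w_{n-r}}f,\qquad\xi z^{i}\in U_{r}\quad(0\le i\le r).
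\]
Suppose that the lemma fails. After multiplying $\xi$ by a nonnegative power of $t$, we then have $\ord(\xi Q)(z^{r})=m-1$.

Shrink the polydisc so that all the data are holomorphic. Denote by a subscript $\tau$ the pullback under the flow of $\xi$ for a small time $\tau$. The points $z_{\tau}^{0},\dots,z_{\tau}^{r}$ satisfy a linear differential system whose matrix is holomorphic and has zero row sums. Therefore
\[
z_{\tau}^{r}=\sum_{j=0}^{r}g_{j}(\tau,\tau')\,z_{\tau'}^{j},\qquad\sum_{j}g_{j}=1,
\]
with $g_{j}$ holomorphic in all the variables, including $t$. Since $\xi Q\in V_{r}$, we get
\[
\frac{\partial}{\partial\tau'}Q_{\tau'}(z_{\tau}^{r})=(\xi Q)_{\tau'}(z_{\tau}^{r})=g_{r}^{k}\cdot\bigl((\xi Q)(z^{r})\bigr)_{\tau'},
\]
which is divisible by $t^{m-1}$. Also $Q_{\tau}(z_{\tau}^{r})$ is divisible by $t^{m}$. Integrating in $\tau'$ from $0$ to $\tau$ shows that $\ord Q(z_{\tau}^{r})\ge m-1$.

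Now $\nabla Q(z^{r})\cdot W_{r}\subset t^{m}R$, whereas
\[
\nabla Q(z^{r})\cdot\xi z^{r}=\xi(Q(z^{r}))-(\xi Q)(z^{r})
\]
has order $m-1$. Thus $\xi z^{r}\notin W_{r}$. At $\tau=0$ the derivatives of $z_{\tau}^{r}$ in $(u^{r},\tau)$ span $W_{r}+R\,\xi z^{r}$. So one of their $n\times n$ minors has order less than $c(z)$ at $\tau=0$, and hence also as a function of all the variables. Take the corresponding $n$ variables as the new $u$, and add the others to $p$. Then $(Q,z_{\tau}^{r})$ is a family of zeros of order $m-1$ that contradicts minimality.
\end{proof}

\subsection{Jets at the points of the frame}

\begin{proof}[Proof of part (2)]
The length in question is $\sum_{r}\nu_{r}$, where $\nu_{r}$ is the length of the image of $\Lambda\cap V_{r}$ in $V_{r}/(V_{r+1}+t^{m}V_{r})$. Lemma \ref{lem:flow} gives $\nu_{n}=0$. Fix $r<n$ and put $s=n-r$.

Write $\hat{z}(v)=z(t,p,u^{r}+v)\in R[[v]]^{n}$ for the Taylor series at $u^{r}$. Neither $\Lambda$ nor $V_{r}$ involves $u^{r}$, so $\Lambda\cap V_{r}$ is generated by polynomials that do not depend on $u^{r}$. For these we may differentiate the conclusion of Lemma \ref{lem:flow} in $u^{r}$. By linearity,
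\begin{equation}\label{eq:jet}
f(\hat{z}(v))\in t^{m-w_{s}}R[[v]]\qquad\text{for all }f\in\Lambda\cap V_{r}.
\end{equation}

Every $f\in V_{r}$ has the form $\ell_{r}^{k}\,\varphi(\zeta)$, where $\zeta=(\ell_{r+1},\dots,\ell_{n})/\ell_{r}$. The terms of $\varphi$ of degree less than $k$ are coordinates on $V_{r}/V_{r+1}$. The series $\ell_{r}(\hat{z}(v))$ is a unit, and $\zeta(\hat{z}(v))$ has no constant term. By Lemma \ref{lem:frame}, the linear part of $\zeta(\hat{z}(v))$ has elementary divisors $t^{w_{1}},\dots,t^{w_{s}}$. Keep $s$ of the variables $v$ that give a minor of order $w_{1}+\dots+w_{s}$, and set the others to zero.

Modulo terms of degree $k$ and higher, the substitution $\varphi\mapsto\varphi(\zeta(\hat{z}(v)))$ is now given by a square matrix of size $\binom{s+k-1}{s}$. It is block triangular, and its diagonal blocks are the symmetric powers of the linear part. So its determinant has order $\binom{s+k-1}{s+1}(w_{1}+\dots+w_{s})$. By \eqref{eq:jet},
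\begin{equation}\label{eq:layer}
\nu_{r}\le\binom{s+k-1}{s}w_{s}+\binom{s+k-1}{s+1}(w_{1}+\dots+w_{s}).
\end{equation}
Sum over $s=1,\dots,n$. By Pascal's rule, the coefficient of each $w_{i}$ is
\[
\binom{i+k-1}{i}+\sum_{s=i}^{n}\binom{s+k-1}{s+1}=\binom{n+k}{n+1}=D_{k}.
\]
Since $\sum w_{i}=c(z)$, part (2) follows.
\end{proof}

\begin{proof}[Proof of part (3)]
We improve the first term of \eqref{eq:layer} for $r=0$. Let $\xi=\sum g_{j}\,\partial/\partial p_{j}$ with $g_{j}\in R$. Evaluate all functions of $u$ at $u^{0}+v$, keeping the $g_{j}$ fixed, and put $\eta=(\partial z/\partial u)^{-1}\xi z$. Then
\begin{equation}\label{eq:eta}
(\xi Q)(z)=\Bigl(\xi-\sum_{i}\eta_{i}\frac{\partial}{\partial u_{i}}\Bigr)\bigl(Q(z)\bigr).
\end{equation}
By \eqref{eq:triangular},
\[
t^{w'_{i}}\eta_{i}=\xi\psi_{i}-\sum_{j<i}\eta_{j}\frac{\partial\psi_{i}}{\partial u_{j}}.
\]
So $\eta_{i}$ is a series in $v_{1},\dots,v_{i-1}$ only, and has $\binom{k+i-2}{i-1}$ coefficients of degree less than $k$. Require these coefficients to lie in $R$, for $i=1,\dots,n$ in turn. Once the earlier conditions hold, the coefficients for $\eta_{i}$ lie in $t^{-w'_{i}}R$. Since $w'_{1}=0$ and $w'_{i}\le\omega$, all the conditions define a submodule of fields of colength at most
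\[
\omega\sum_{i=2}^{n}\binom{k+i-2}{i-1}=\omega\left(\binom{n+k-1}{n-1}-1\right).
\]
Its image in $\Lambda=T(Q)$ has at most the same colength. By \eqref{eq:eta}, the elements of this image satisfy \eqref{eq:jet} in degrees less than $k$, with $t^{m}$ in place of $t^{m-\omega}$.

Hence this colength may replace the term $\binom{n+k-1}{n}\omega$ in \eqref{eq:layer}. For $k\ge n+1$ the saving is
\[
\omega\left(\binom{n+k-1}{n}\Bigl(1-\frac{n}{k}\Bigr)+1\right)\ge\omega\left(\frac{1}{n+1}\binom{2n}{n}+1\right)\ge n(n-1)\omega.
\]
For the last inequality, note that the Catalan numbers $\frac{1}{n+1}\binom{2n}{n}$ begin $1,2,5,14$ and at least double at each step. This completes the proof of Proposition \ref{prop:key}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGY} A. Akinshin, G. Goldman and Y. Yomdin, \emph{Geometry of error amplification in solving the Prony system with near-colliding nodes}, Math. Comp. 90 (2021).

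\bibitem{Ao} M. Aoyagi, \emph{Learning coefficient of Vandermonde matrix-type singularities in model selection}, Entropy 21 (2019), 561.

\bibitem{Ar} V. I. Arnold, \emph{Remarks on the stationary phase method and Coxeter numbers}, Russian Math. Surveys 28:5 (1973).

\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, \emph{Singularities of Differentiable Maps}, Vols. I and II, Birkh\"auser, 1985 and 1988.

\bibitem{BGZZ} S. Basu, S. Guo, R. Zhang and P. Zorin-Kranich, \emph{A stationary set method for estimating oscillatory integrals}, arXiv:2103.08844.

\bibitem{BY} D. Batenkov and Y. Yomdin, \emph{Geometry and singularities of the Prony mapping}, arXiv:1301.1336.

\bibitem{BM} D. Bath and M. Musta\c{t}\u{a}, \emph{On singularities of determinantal hypersurfaces}, arXiv:2601.22072.

\bibitem{dFEM} T. de Fernex, L. Ein and M. Musta\c{t}\u{a}, \emph{Multiplicities and log canonical threshold}, J. Algebraic Geom. 13 (2004).

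\bibitem{DB} N. Diab and D. Batenkov, \emph{Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem}, arXiv:2610.24670.

\bibitem{EKL} L. Ein, O. K\"uchle and R. Lazarsfeld, \emph{Local positivity of ample line bundles}, J. Differential Geom. 42 (1995).

\bibitem{Ko} J. Koll\'ar, \emph{Singularities of pairs}, in: Algebraic Geometry (Santa Cruz, 1995), Proc. Sympos. Pure Math. 62, Part 1, Amer. Math. Soc., 1997.

\bibitem{Mu} M. Musta\c{t}\u{a}, \emph{Singularities of pairs via jet schemes}, J. Amer. Math. Soc. 15 (2002).

\bibitem{Sc} L. Scala, \emph{Singularities of the isospectral Hilbert scheme}, arXiv:1510.03071.

\bibitem{V1} A. N. Varchenko, \emph{Newton polyhedra and estimation of oscillating integrals}, Funct. Anal. Appl. 10 (1976).

\bibitem{V2} A. N. Varchenko, \emph{A lower bound for the codimension of the stratum $\mu=\mathrm{const}$ in terms of the mixed Hodge structure}, Moscow Univ. Math. Bull. 37:6 (1982).

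\end{thebibliography}

\end{document}
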